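# Strong Edges in AMP Chain Graphs: Complete Rules and Identification in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of an AMP chain graph is strong if all the Markov equivalent chain graphs contain it. Peña (2018) finds the strong edges by testing each arrow of the essential graph separately, and doubts that concise rules can replace the test. We give six rules and prove them sound and complete. Five involve at most four nodes, and a rule of unbounded size is unavoidable. We then compute the essential graph and all its strong edges, from any chain graph on $n$ nodes, in matrix multiplication time $O(n^\omega)$. Conversely, identifying the strong edges is at least as hard as multiplying Boolean matrices. Finally, we show that recognizing the adjusting sets of minimally oriented chain graphs is NP-hard.

## 1 INTRODUCTION

AMP chain graphs (Andersson et al., 2001) use arrows for causal relations and lines for dependences between noise terms. Conditional independences determine such a graph only up to Markov equivalence. An edge is therefore established by them only when it is strong, i.e. common to the whole equivalence class. The usual summary of the class, the essential graph, does not show which edges these are.

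For directed acyclic graphs, the rules of Meek (1995) settle the corresponding question. For AMP chain graphs, Andersson and Perlman (2006) characterize essential graphs and derive several conditions that force an edge to be strong. Roverato and Studený (2006) and Sonntag and Peña (2015) move within a class by merging and splitting components, and the latter also construct the essential graph.

The closest work is that of Peña (2018), whose Theorem 2 gives an exact identification procedure. For each arrow in turn, it makes the arrow a line, propagates the consequences, and checks whether a triplex is lost. This can take order $n^2$ propagations, and no time bound is stated. That paper also gives six sound but incomplete rules, S1-S6, and doubts that a complete set of concise rules exists.

We improve this result in two ways. First, we give a complete set of rules, which refer only to the fixed essential graph (Theorem 1). Second, we replace the entire procedure, including the construction of the essential graph, with a deterministic $O(n^\omega)$ algorithm (Theorem 2). Its exponent is optimal unless Boolean matrix multiplication has a smaller exponent than integer matrix multiplication (Theorem 3). We also consider the open problem in Peña (2018, Section 5) of extending his causal effect bounds to minimally oriented chain graphs, and show that the required test is NP-hard (Theorem 4).

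Section 2 fixes the notation. Section 3 contains the rules, the algorithm and the lower bound. Section 4 treats adjusting sets, and Section 5 lists what remains open.

## 2 PRELIMINARIES

Graphs are simple and have $n$ nodes. An edge is an *arrow* $u\to v$ or a *line* $u-v$. We write $u\sim v$ for adjacency, and $u\Rightarrow v$ for "$u\to v$ or $u-v$". The parents of $v$ are $Pa(v)=\{u:u\to v\}$, and its neighbors are $Ne(v)=\{u:u-v\}$. A set is *complete* if its nodes are pairwise adjacent.

A *route* is a sequence of one or more nodes in which consecutive nodes are adjacent. It is *descending* if every step is $\Rightarrow$, and *directed* if every step is $\to$. We write $u\preceq v$ if there is a descending route from $u$ to $v$, and $u\prec v$ if some such route contains an arrow. A *chain graph* (CG) has no semidirected cycle, i.e. no $u$ with $u\prec u$. Hence, $u\prec v$ and $u\sim v$ imply $u\to v$. The *components* of a CG are the connected components formed by its lines.

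A *triple* $(p,q,s)$ consists of distinct nodes with $p\sim q\sim s$ and $p\not\sim s$. It is a *triplex* if $p\Rightarrow q$, $s\Rightarrow q$, and at least one of these edges is an arrow. Any other triple is a *non-triplex*. Two CGs are Markov equivalent exactly when their adjacencies and triplexes agree (Andersson et al., 2001, Theorem 5). We fix an equivalence class and call its CGs *members*.

In a non-triplex $(p,q,s)$ of any member, $p\to q$ implies $q\to s$, and $p\Rightarrow q$ implies $q\Rightarrow s$. A route is *straight* if every three consecutive nodes form a non-triplex. Thus, a straight route is descending in every member in which its first step is.

A numbering of an undirected graph is *perfect* if the earlier neighbors of each node form a complete set. A chordal graph has a perfect numbering that starts with any given complete set in any given order (see Andersson and Perlman, 2006, Section 2).

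We let $\omega>2$ be any constant such that $n\times n$ matrices of $O(\log n)$-bit integers can be multiplied in $O(n^\omega)$ time. For instance, $\omega=2.38$ will do (Coppersmith and Winograd, 1990). Our proofs do not depend on the value, and so they benefit from later improvements such as the exponent $9/4$ announced by OpenAI (2026). Transitive closure also takes $O(n^\omega)$ time (Fischer and Meyer, 1971).

### 2.1 ESSENTIAL GRAPHS

The *essential graph* (EG) $G^*$ has the adjacencies of the class. It contains $u\to v$ when some member does and no member contains $v\to u$. Its other edges are lines. An edge of $G^*$ is *strong* if every member contains it, and *weak* otherwise. So an arrow of $G^*$ is weak exactly when it is a line in some member. We use the following published facts.

- $G^*$ is a member (Andersson and Perlman, 2006, Theorem 3.2).
- Both edges of an induced subgraph $p\to u-v$ of $G^*$ are strong. So are the lines of a chordless undirected cycle of length at least four in any member (ibid., Lemmas 3.2 and 3.3).
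- No node of $G^*$ has both a strong and a weak line (Peña, 2018, Corollary 2).

From now on, edges and relations refer to $G^*$ unless another graph is named. A component is *rigid* if it has a strong line, in which case all its lines are strong. Every other component, including every singleton, is *free*. A route is *firm* if each step is a forward arrow or a strong line. Firm routes are descending in every member.

**Lemma 1.**

(a) *A free component is chordal and its nodes have the same parents. No weak line belongs to a triplex.*

(b) *Orienting any free components from earlier to later nodes of perfect numberings gives a member.*

(c) *A descending route that starts with an arrow, or starts in a rigid component, can be replaced with a firm route with the same ends.*

*Proof.* Part (a) follows from the second fact above. The orientation in (b) creates no semidirected cycle, and by (a) and perfection it changes no triplex. For (c), redirect each arrow that enters a free component to the last node of the route in that component. ∎

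A set $C$ is *mergeable* in a member $D$ if:

- **(M1)** every descending route of $D$ with both ends in $C$ stays in $C$;
- **(M2)** no triplex has its three nodes in $C$;
- **(M3)** $D$ has no induced subgraph $p\to u\to v$ with $p\notin C$ and $u,v\in C$.

This is a version for several components of the feasible merging of Sonntag and Peña (2015).

**Lemma 2.** *If $C$ is mergeable in $D$, then turning all the edges inside $C$ into lines gives a member.*

*Proof.* A new semidirected cycle would leave $C$ and return to it, against (M1). A triple inside $C$ is a non-triplex before and after the change. The only other triples affected are $(p,u,v)$ with $u,v\in C$ and $p\notin C$. By (M1), the edge between $p$ and $u$ is an arrow of $D$. If it is $u\to p$, the triple is a non-triplex in both graphs. If it is $p\to u$, then (M3) makes it a triplex in both. ∎

## 3 STRONG EDGES

### 3.1 A COMPLETE SET OF RULES

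The strong lines are those in rigid components. By Lemma 1, these are the components that are not chordal or whose nodes have different parents. For the arrows, we apply the rules in Table 1 until no more labels can be added.

**Table 1:** Rules for strong arrows. An arrow $a\to y$ of $G^*$ is labeled if any of these premises holds.

| Rule | Premise |
|---|---|
| Q1 | $(p,a,q)$ is a triplex, and $(p,a,y)$ and $(q,a,y)$ are non-triplexes. |
| Q2 | $(p,y,q)$ is a triplex and $(p,a,q)$ is a non-triplex. |
| Q3 | $(p,q,a)$ is a triplex and $(p,q,y)$ is a non-triplex. |
| Q4 | $(a,y,p)$ is a triplex, and there are a straight route $y,a,\dots,u$ (possibly $u=a$) and a firm route from $u$ to $p$. |
| Q5 | $p\to a$ is labeled and $(p,a,y)$ is a non-triplex. |
| Q6 | $a\to p\Rightarrow y$, and one of these two edges is a labeled arrow. |

Rules Q1 and Q5 are Peña's S1 and S4, and Q6 is a variant of his S5 and S6. Rule Q4 generalizes S2 and S3. The pattern in Q2 is related to his orientation rule R4 and to Meek's third rule.

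**Lemma 3.** *Every labeled arrow is strong. Moreover, the premises of Q2 and Q3 fail for any pair $a,y$ that is joined by a line in some member.*

*Proof.* Let $H$ be a member containing $a-y$. A node adjacent to both $a$ and $y$ has the same type of edge to each in $H$. This refutes the premises of Q2 and Q3. We refute the others by induction on the order of labeling.

Under Q1 or Q5, $H$ has an arrow into $a$ that forms a non-triplex with $y$, which forces $a\to y$. Under Q4, $H$ contains $p\to y$ and both routes are descending in $H$, which gives a semidirected cycle. Rule Q6 also gives such a cycle, unless $p-y$ is a weak line.

In that last case, $a\to p$ is strong. Let $M$ be the free component of $p$ and $y$, and let $B=\{w:w\prec y\}$. By Lemma 1(a), renaming $y$ as $p$ maps $G^*[B\cup\{y\}]$ onto $G^*[B\cup\{p\}]$. Orient $M$ by a perfect numbering that starts with $p$. In the resulting member, all the edges between $B\cup\{p\}$ and the other nodes point away from $B\cup\{p\}$. Therefore, replacing the subgraph on this set with the renamed copy of $H[B\cup\{y\}]$ creates no semidirected cycle and changes no triplex. The result is a member containing $a-p$, a contradiction. ∎

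For completeness, we build a mergeable set around each unlabeled arrow. Define

$$I(a,y)=\{w: c\preceq w\preceq y \text{ for some child } c \text{ of } a\}.$$

This set is a union of components. By Lemma 1(c), each of its nodes is reached from $a$ by a firm route.

**Lemma 4.** *Let $a\to y$ be unlabeled and $w\in I(a,y)$. Then:*

(a) *$a\to w$ is an unlabeled arrow.*

(b) *If $p\Rightarrow a$ and $p\to y$, then $p\to w$.*

*Proof.* Both claims hold for $w=y$. We work backwards along a descending route from $w$ to $y$, so suppose that $w\Rightarrow w'$ and the claims hold for $w'$.

If $a\not\sim w$, then $(a,w',w)$ is a triplex and Q4 labels $a\to w'$. Hence $a\to w$. This arrow is unlabeled, or else Q6 would label $a\to w'$.

If $p\not\sim w$, then $(p,w',w)$ is a triplex and $(p,a,w)$ is a non-triplex, so Q2 labels $a\to w'$. Hence $p\to w$. ∎

A *stem* of $a\to y$ is a straight route $y,u_1,\dots,u_j$ with $u_1=a$ in which every further edge is an arrow $u_{i+1}\to u_i$ or a weak line.

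**Lemma 5.** *Let $a\to y$ be unlabeled, $w\in I(a,y)$ and $t\to w$. If there is a firm route to $t$ from the last node of a stem of $a\to y$, then $t=a$ or $t\sim a$.*

*Proof.* Otherwise, $(a,w,t)$ is a triplex. The arrow $a\to w$ is unlabeled by Lemma 4, so Q4 implies that $w,u_1,\dots,u_j$ is not straight. Thus $j\ge2$, and $s=u_2$ is adjacent to $w$. So $s\to w$.

We first show that $s\to w$ is unlabeled. Since $s\not\sim y$, a descending route from $w$ to $y$ has a step $x\Rightarrow x'$ with $s\to x$ and $s\not\sim x'$. By Lemma 4, $a\to x$ and $a\to x'$ are unlabeled. If $x-x'$, then the triplex $(s,x,x')$ and the non-triplex $(s,a,x')$ make Q2 label $a\to x$. So $x\to x'$. This arrow is unlabeled by Q6, and then $s\to x$ is unlabeled by Q5. Since $w\in I(s,x)$, Lemma 4 shows that $s\to w$ is unlabeled.

Now let $z\ne a$ be any parent of $w$ with $z\not\sim a$. Then $z\not\sim s$. Otherwise, $(a,s,z)$ would be a non-triplex, because $s\to a$ or $s-a$ is weak, and Q2 would label $s\to w$.

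Taking $z=t$ shows that $(s,w,t)$ is a triplex. If $j\ge3$, the same observation shows that $u_3\not\sim w$. So $w,s,u_3,\dots,u_j$ is straight, and Q4 labels $s\to w$, a contradiction. ∎

**Lemma 6.** *Let $a\to y$ be unlabeled. There are a node $r$ with a directed route to $a$, and a member $D$, such that $\{w:r\preceq_D w\preceq_D y\}$ is mergeable in $D$. If the component $M$ of $r$ is rigid, then $D=G^*$. Otherwise, $D$ is $G^*$ with $M$ oriented by a perfect numbering.*

*Proof.* **Step 1: construction.** Let $v_0=y$ and $T_0=\{a\}$. While $T_i\neq\emptyset$, choose a $\prec$-minimal node $v_{i+1}\in T_i$ and let

$$T_{i+1}=Pa(v_{i+1})\setminus Pa(v_i).$$

The process stops with $T_k=\emptyset$ for some $k\geq1$. Put $r=v_k$. No node of $T_{i+1}$ is adjacent to $v_i$. So, by induction and Q5, all the arrows from $T_i$ to $v_i$ are unlabeled. By Q1, each $T_i$ is complete. Hence $v_{i+1}\Rightarrow s$ for every other $s\in T_i$.

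If $M$ is rigid, let $D=G^*$. If $M$ is free, let $B=(Ne(r)\cap Pa(v_{k-1}))\setminus T_{k-1}$. This set is complete, because Q2 does not label $r\to v_{k-1}$. Obtain $D$ from a perfect numbering of $M$ that starts with $B$ followed by $r$. In both cases, define

$$Z=\{w:r\preceq_D w\},\qquad C_i=\{w\in Z:w\preceq_D v_i\}.$$

The relation $v_{i+1}\Rightarrow s$ above also holds in $D$, by the choice of $B$. So $T_i\subseteq Z$ for all $i$. Together with $B\subseteq Pa(v_{k-1})$, this gives

$$Pa_D(v_{i+1})\setminus Z\subseteq Pa(v_i)\qquad(0\le i<k).\tag{1}$$

For the remaining steps, fix $i<k$ and write $b=v_{i+1}$ and $I=I(b,v_i)$.

**Step 2: if $t\in Z$ is a parent of $w\in I$, then $t=b$ or $t\sim b$.**

If $M$ is rigid, apply Lemmas 1(c) and 5 to the stem $v_i,\dots,v_k$.

Let $M$ be free. A shortest descending route of $D$ from $r$ to $t$ begins with a chordless path $r=m_0,\dots,m_l$ in $M$, and its remainder can be replaced with a firm route. If $l=0$ or $m_1\not\sim v_{k-1}$, apply Lemma 5 to the stem $v_i,\dots,v_{k-1},m_0,\dots,m_l$.

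Otherwise, $m_1\to v_{k-1}$ and $m_1\notin B$. So $m_1\in T_{k-1}$, and $m_1\to v_{k-1}$ is unlabeled. If $l\ge2$ then $m_2\not\sim v_{k-1}$, or else Q2 would label that arrow using $r$ and $m_2$. Thus $v_i,\dots,v_{k-1},m_1,\dots,m_l$ is a stem, and Lemma 5 settles the case $i<k-1$.

If $i=k-1$, then $b=r$ and this is a stem of $m_1\to v_{k-1}$. Lemma 4(b) gives $m_1\to w$. Hence $w\in I(m_1,v_{k-1})$, the arrow $m_1\to w$ is unlabeled, and Lemma 5 gives $t=m_1$ or $t\sim m_1$. If $t$ were neither equal nor adjacent to $r$, the triplex $(r,w,t)$ and the non-triplex $(r,m_1,t)$ would make Q2 label $m_1\to w$.

**Step 3: every $w\in C_i\setminus C_{i+1}$ has the following properties.**

1. $b\to w$ is in $D$, and the premises of Q2 and Q3 fail with $b,w$ in the roles of $a,y$.
2. Every $t\in Z$ with $t\Rightarrow w$ in $D$ is equal or adjacent to $b$.

For $w\in I$, this follows from Lemma 4 and Step 2, since $I$ is a union of components.

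Let $w\notin I$. A descending route of $D$ from $w$ to $v_i$ first enters $I$ by an arrow from some $t'\in Z\setminus I$. By Step 2, $t'=b$ or $t'\sim b$. Now $t'$ is not a child of $b$ in $G^*$, since $t'\notin I$. Also $t'\not\preceq_D b$, since $w\notin C_{i+1}$. So $b-t'$ is a line of $G^*$ that $D$ orients as $b\to t'$. In particular, $M$ is free and $b=r$.

The node $w$, and any $t$ as in property 2, lie on a directed route of $D[M]$ from $r$ to $t'$. The parents of a node in $D[M]$ form a complete set. Going backwards from $t'$, every node of this route other than $r$ is therefore a child of $r$ in $D$. Finally, $r-w$ is a line of $G^*$, so the two premises fail by Lemma 3.

**Step 4: every $C_i$ is mergeable in $D$.**

Condition (M1) holds by definition. Conditions (M2) and (M3) hold for $C_k$, which contains no arrow. Assume them for $C_{i+1}$. In this step, edges refer to $D$.

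Suppose that $(p,w,q)$ is a triplex inside $C_i$. Then $w\notin C_{i+1}$, or else the whole triplex would lie in $C_{i+1}$. By Step 3, each of $p,q$ is equal or adjacent to $b$. Since $p\not\sim q$, neither equals $b$. As the premise of Q2 fails, $(p,b,q)$ is a triplex. It lies in $C_{i+1}$, a contradiction.

Suppose that $p\to u\to w$ is induced, with $u,w\in C_i$ and $p\notin C_i$. Then $p\notin Z$, and $w\notin C_{i+1}$ by the induction hypothesis. By Step 3, $u=b$ or $u\sim b$. In each case $p\sim b$:

- If $u=b$, this is immediate.
- If $u\to b$, it follows from (M3) for $C_{i+1}$.
- If $b\Rightarrow u$ and $p\not\sim b$, then $(p,u,b)$ and $(p,u,w)$ would satisfy the premise of Q3.

Since $p\notin Z$, we get $p\to b$, and (1) gives $p\to v_i$. A descending route from $w$ to $v_i$ lies in $C_i\setminus C_{i+1}$. It has a step $x\Rightarrow x'$ with $p\not\sim x$ and $p\to x'$. Then $(p,x',x)$ is a triplex and $(p,b,x)$ is a non-triplex. This is the premise of Q2 for $b,x'$, against Step 3.

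Hence $C_0$ is mergeable. ∎

**Theorem 1.** *The rules in Table 1 label an arrow of $G^*$ if and only if it is strong.*

*Proof.* A labeled arrow is strong by Lemma 3. An unlabeled arrow is a line in some member by Lemmas 6 and 2. ∎

Only Q4 has unbounded size, and some such rule is necessary. Take $a\to c_1\to\dots\to c_l\to y$ together with $a\to y$, and give each $c_i$ two further parents adjacent to nothing else. Every arrow lies in a triplex and so cannot be reversed. Hence, the graph is an EG, and $a\to y$ is strong by Q4.

Deleting any $c_i\to c_{i+1}$ gives an EG in which $a\to y$ is weak, by Lemma 2. The remaining arrows keep their status: those out of the nodes $c_j$ are strong by Q1, and the others are weak by Lemma 2. So no sound rule can label $a\to y$ from an induced subgraph with fewer than $l-1$ nodes, even knowing the status of its other edges.

### 3.2 TESTING ALL THE ARROWS AT ONCE

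Lemma 6 shows that a weak arrow has a witness lying between two nodes $r$ and $y$. We now recognize all such pairs by counting.

Let $A_y=\{w:w\preceq y\}$. Let $E_y$ be the set of nodes with a child in $A_y$, and let $Z_r$ be the set of nodes reached from $r$ by firm routes. For $r\in E_y$, define:

- $\tau(r,y)$, the number of triplexes inside $Z_r\cap A_y$;
- $\beta(r,y)$, the number of induced subgraphs $p\to u\to v$ with $p\notin Z_r$, $u\in Z_r$ and $v\in A_y$;
- $\gamma(r,y)$, the number of induced subgraphs $r\to u\to v$ with $v\in A_y$.

Suppose that $r\in E_y$ lies in a free component $M$. Then $Z_r\cap A_y=\{r\}\cup I(r,y)$. Let $K_{ry}=\{r\}\cup(Ne(r)\cap E_y)$, and call the $\prec$-minimal children of $r$ its *first* children. We say that $r$ is *regular* for $y$ if:

- **(C1)** $\tau(r,y)=0$;
- **(C2)** every first child of $r$ in $A_y$ is a child of every node of $K_{ry}$;
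- **(C3)** $K_{ry}$ is complete, and every connected component of $G^*[M\setminus E_y]$ that is adjacent to $r$ has all its outside neighbors in $K_{ry}$.

**Table 2:** Algorithm for the strong arrows of an EG.

| | |
|---|---|
| 1 | For every $y$ and every $r\in E_y$ in a rigid component, accept $(r,y)$ if $\tau(r,y)=\beta(r,y)=0$. |
| 2 | For every $y$ and every $r\in E_y$ in a free component, accept $(r,y)$ if $r$ is regular for $y$ and $\beta(r,y)=\sum_q\gamma(q,y)$, where $q$ ranges over the neighbors of $r$ that are regular for $y$. |
| 3 | Report $a\to y$ as strong unless $a\in Z_r$ for some accepted pair $(r,y)$. |

**Lemma 7.** *Table 2 reports exactly the strong arrows.*

*Proof.* If $r$ is in a rigid component, then $Z_r\cap A_y=\{w:r\preceq w\preceq y\}$, and line 1 accepts exactly when this set is mergeable in $G^*$. By Lemmas 2, 3 and 6, two claims about a node $r$ in a free component $M$ remain. An accepted pair must yield a mergeable set containing $Z_r\cap A_y$, and a pair given by Lemma 6 must be accepted.

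We first interpret the equation in line 2. Let $r$ be regular, let $K=K_{ry}$ and $I=I(r,y)$, and let $R$ be the set of regular nodes in $K$. For $q\in R$, the sets $K$ and $K_{qy}$ are complete and contain both $q$ and $r$, so they coincide. Applying (C2) to both nodes gives $I(q,y)=I$. So, for $q\ne r$, the number $\gamma(q,y)$ counts those subgraphs in $\beta(r,y)$ that have $p=q$. The equation therefore says:

$$\text{every subgraph counted by }\beta(r,y)\text{ has }p\in R.\tag{2}$$

*An accepted pair yields a mergeable set.* Obtain $D$ from a perfect numbering of $M$ that starts with $K\setminus R$ followed by $R$. We show that $C=R\cup I$ is mergeable in $D$.

A descending route of $D$ with both ends in $C$ can leave $C$ only by a step from some $q\in R$ into $M\setminus K$. It must later meet $M\cap E_y$. The first node where it does so is in $K$, by (C3) for $q$. This contradicts the numbering, so (M1) holds.

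A triplex in $C$ has its middle node in $I$ and at most one end in $R$. It thus violates (C1) for some node of $R$, so (M2) holds.

For (M3), let $p\to u\to v$ be induced in $D$ with $p\notin C$ and $u,v\in C$. By (2), $u\notin I$. So $u\in R$, and $p$ is in $Pa(r)$ or in $K\setminus R$. In either case $p$ is adjacent to all of $R$, which gives $v\in I$. Also, $p$ is a parent of every first child of $r$ in $A_y$, by (2) or (C2) respectively.

Take a descending route from $r$ to $v$ through a first child. By (C1), any segment $x\to x'-x''$ can be shortened to $x\to x''$. So there is a directed route to $v$ from a first child. By (2), $p$ is a parent of each successive node on it. Hence $p\sim v$, a contradiction.

*A pair given by Lemma 6 is accepted.* Let $D$ and $C$ be the member and the mergeable set in that lemma, and let $H$ be the result of merging $C$. Since $C$ is connected and satisfies (M1), it is a component of $H$. List the components of $G^*$ inside $C\setminus M$ in topological order as $J_1,\dots,J_l$, so that $y\in J_l$. Put $J_0=C\cap M$.

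We claim that a node $z\in J_0\cup\dots\cup J_{j-1}$ with a child in $J_j\cup\dots\cup J_l$ is a parent of every node of $J_j$. By (M2), it suffices to find one child in $J_j$. We use downward induction on $j$, the case $j=l$ being immediate. If $z$ has a child after $J_j$, then $z$ is a parent of all of $J_{j+1}$. So is some $x\in J_j$, because $J_j$ has a descending route to $y$. Now (M2) gives $z\to x$, which proves the claim.

Consequently, every $q\in J_0\cap E_y$ has $I(q,y)=C\setminus M$, and its first children in $A_y$ form $J_1$. By (M2), the set $J_0\cap E_y$ is complete and its nodes satisfy (C1).

Fix such a $q$ and a node $v\in J_1$, so that $v-q$ is in $H$. Any straight route $v,q,\dots,e$ with $e\in M\cap E_y$ is descending in $H$. Since $e$ has a firm route to $y$, it follows that $e\in C$. Thus $e\to v$ and $e\in K_{qy}$.

This proves (C2), since a node $e\in K_{qy}$ not adjacent to $v$ would give the straight route $v,q,e$. Next, $K_{qy}$ is complete, because the premise of Q2 fails for $q,v$ by Lemma 3. If the rest of (C3) failed, there would be a chordless path from $q$ through $M\setminus E_y$ to some $e\in (M\cap E_y)\setminus K_{qy}$. Its second node is not adjacent to $v$, so putting $v$ in front would give a straight route, a contradiction.

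So all the nodes of $J_0\cap E_y$, including $r$, are regular. By (M3), every subgraph counted by $\beta(r,y)$ has $p\in J_0\cap E_y$. This gives (2). ∎

**Lemma 8.** *Given $G^*$ and its rigid components, Table 2 can be executed in $O(n^\omega)$ time.*

*Proof.* Let $P$, $U$ and $N$ be the 0/1 matrices of arrows, lines, and distinct non-adjacent pairs. Let $Z[r,w]$, $A[w,y]$ and $E[w,y]$ indicate membership in $Z_r$, $A_y$ and $E_y$. Let $F[r,v]$ indicate first children. Two transitive closures and two products give these matrices. Below, $\circ$ is the entrywise product.

*The counts.* Since $Z_r$ is closed under taking children,

$$\gamma=(N\circ P^2)A,\qquad \beta=Z\big(P\circ(P^{\top}N)-N\circ P^2\big)A.$$

The number of induced subgraphs $p\to v-z$ inside $Z_r$ is the $(r,v)$ entry of $Z(P\circ(NU))$. The set $Pa(v)\cap Z_r$ has $(ZP)[r,v]$ nodes. Its number of edges is the $(r,v)$ entry of

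$$Z(P\circ P^2)+\tfrac12Z'(P\circ(UP)),$$

where $Z'$ is $Z$ with zero diagonal entries for the nodes in free components. Subtraction gives its number of non-adjacent pairs. We thus know how many triplexes inside $Z_r$ have middle node $v$, and multiplying by $A$ gives $\tau$.

*Condition (C2).* For $v\in A_y$ we have $(UP)[r,v]\le(UE)[r,y]$, and (C2) asks for equality at every first child. So it is equivalent to

$$\big((F\circ(UP))A\big)[r,y]=(UE)[r,y]\cdot(FA)[r,y].$$

*Condition (C3).* Fix perfect numberings of the free components, found by maximum cardinality search. Let $\pi(w)$ be the set of earlier neighbors of $w$. One product gives all the numbers $d(w,y)=|\pi(w)\cap E_y|$. Counting the triangles through $r$ by their last node shows that the number of lines inside $Ne(r)\cap E_y$ is

$$\binom{d(r,y)}2+\sum_{w\in E_y:\ r\in\pi(w)}\big(d(w,y)-1\big).$$

So another product decides whether each $K_{ry}$ is complete. When it is, the rest of (C3) says that every connected component $W$ of $G^*[M\setminus E_y]$ adjacent to $r$ has a complete set $\partial W$ of outside neighbors. We find and test all these components in $O(n)$ time per $y$.

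In a connected subset of $M$, only the first node lacks an earlier neighbor in the subset. Indeed, a shortest path between two such nodes would have an inner node later than both its neighbors on the path, and these would be adjacent.

Whenever the complete set $(\pi(w)\cup\{w\})\setminus E_y$ is non-empty, let $\kappa(w)$ be the component $W$ containing it. Scan the nodes in order. If $\pi(w)\not\subseteq E_y$, then $\kappa(w)=\kappa(w')$ for the last node $w'$ of $\pi(w)$. If $\pi(w)\subseteq E_y$ and $w\notin E_y$, then $w$ starts a new component.

Let $s$ be the first node of $W$. Applying the observation above to $W\cup\{e\}$ for $e\in\partial W$ gives the disjoint union

$$\partial W=\pi(s)\cup\{e\in M\cap E_y:\kappa(e)=W\}.$$

Hence $\partial W$ is complete exactly when the second set is empty or its last node $e$ satisfies $d(e,y)=|\partial W|-1$. One product then finds, for all $y$, the nodes adjacent to a component that fails this test.

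Finally, the sums in line 2 and the decisions in line 3 take one product each. ∎

### 3.3 CONSTRUCTING THE ESSENTIAL GRAPH

Given any member $G$, we first split its components until only strong lines remain. The operation is the feasible split of Sonntag and Peña (2015), and our task is to find the splits quickly. We interleave searches as Even and Shiloach (1981) do, and test completeness by triangle counts as Kloks et al. (2000) do.

We maintain an undirected graph $\Gamma$, which initially consists of all the nodes and lines of $G$. Let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$ in the current $\Gamma$. The *key* of a node $v$ is the pair

$$\big(\deg_\Gamma(v)-|Pa_G(v)|,\ \text{index of }v\big),$$

and keys are compared lexicographically.

A non-empty connected set $S$ of $\Gamma$ is *detachable* if $\partial S$ is complete and, for all $u\in\partial S$ and $v\in S$, we have $u\sim v$ and $Pa_G(u)\subseteq Pa_G(v)$. It is *removable* if, moreover, every key in $\partial S$ exceeds every key in $S$.

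**Lemma 9.** *A removable set with a proper detachable subset has a proper removable subset.*

*Proof.* Let $S$ be removable, and let $L\subsetneq S$ be a minimal detachable set. Call two nodes *twins* if they have the same closed neighborhood in $\Gamma$ and the same parents in $G$. For $u\in\partial L$ and $v\in L$, the closed neighborhood of $u$ contains that of $v$. So the first coordinate of the key of $u$ is at least that of $v$, with equality only for twins.

If $|L|\ge2$, equality would make every connected component of $L\setminus\{v\}$ detachable. So $L$ is removable. If $L=\{v\}$, let $v'$ have the least index among $v$ and its twins. Then $\{v'\}$ is removable. Also $v'\in S$, or else $v'$ would be in $\partial S$ with a smaller key than $v$. ∎

**Table 3:** Algorithm for a member $D$ whose lines are all strong.

| | |
|---|---|
| 1 | Let $D=G$, and let $\mathcal F$ be the family of all singletons. |
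| 2 | Repeat lines 3-6 while $\Gamma$ has nodes. |
| 3 | Take a smallest set $S$ out of $\mathcal F$, and let $B=\partial S$. |
| 4 | If $S$ is removable, orient the lines of $D$ between $B$ and $S$ towards $S$, delete $S$ from $\Gamma$, and set $S=\emptyset$. |
| 5 | If $B=\emptyset$, end this iteration. Otherwise, let $x$ be the node of $B$ with the least current key. |
| 6 | If $x$ is in a set of $\mathcal F$, replace that set with $\{x\}$. Otherwise, put $S\cup\{x\}$ into $\mathcal F$. |

**Lemma 10.** *Table 3 returns a member whose lines are all strong, in $O(n^\omega)$ time.*

*Proof.* *Invariant.* Between iterations, the sets of $\mathcal F$ are disjoint and connected, and every removable set contains one of them. Only the last assertion needs checking, and shrinking a set in line 6 preserves it.

Suppose that $S$ is not removable, and let $L\supseteq S$ be removable. Since $L$ is connected and $L\ne S$, it meets $B$. If $x\notin L$, then $x\in\partial L$ and its key exceeds those in $L\cap B$, which is impossible. So $L$ contains the new set.

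Suppose that $S$ is deleted, and let $L$ be removable afterwards. If $L$ meets the complete set $B$, then $x\in L$ by the same argument. Otherwise, the deletion changed neither $\partial L$ nor the keys in $L$, and it increased no key. So $L$ was removable before, and the invariant already applied to it.

Every connected component of $\Gamma$ is removable, so $\mathcal F$ is non-empty as long as $\Gamma$ is.

*Correctness.* Nodes still in $\Gamma$ have the same parents in $D$ as in $G$, and their lines in $D$ are those of $\Gamma$. Line 4 splits off a terminal part of a component, so it creates no semidirected cycle.

Consider a triple that contains a newly oriented edge $u\to v$. If its middle node is $u$, it is now a non-triplex, and it was one before because $Pa_G(u)\subseteq Pa_G(v)$. If its middle node is $v$, its other end is outside $S\cup B$, so it was already a parent or child of $v$. Its status is again unchanged. Hence $D$ remains a member.

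By the invariant, a deleted set $S$ has no proper removable subset. By Lemma 9, it has no proper detachable subset. Suppose that some member $H$ has an arrow inside $S$, and let $L\subsetneq S$ be a topologically last component of $H[S]$.

There is no triplex inside $S$, since $G[S]$ is undirected. So the nodes of $S\setminus L$ adjacent to $L$, which are parents of $L$ in $H$, are adjacent to each other and to all of $L$. Let $u$ be one of them and $v\in L$. A node $p\in Pa_G(u)\setminus Pa_G(v)$ would give a triplex $(p,u,v)$ in $G$ but not in $H$. Since $S$ is detachable, it follows that $L$ is detachable, a contradiction. So all the lines inside $S$ are strong, and every final line of $D$ lies in such a set.

*Number of iterations.* The size $k$ of $\mathcal F$ never increases between iterations. A set grows only when it is smallest, so every set has at most $n/k+1$ nodes. At most $n$ iterations delete nodes from $\Gamma$. At most $n$ iterations decrease $k$, and each of them discards at most $2(n/k+1)$ nodes from the sets. Every other iteration increases the total size of the sets by one. So there are $O(n+\sum_{k\le n}n/k)=O(n\log n)$ iterations.

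*Cost of an iteration.* Two initial products give all the inclusions between parent sets and the number $t(v)$ of lines among the neighbors of each $v$ in $\Gamma$.

For each $S\in\mathcal F$ and each node $u$, store the number of neighbors of $u$ in $S$, and the number of those whose parent sets contain $Pa_G(u)$. Store also a base node $s\in S$, its number $d$ of neighbors in $S$, and the number $e$ of lines among these. Creating a singleton or adding a node takes $O(n)$ time. If $B$ is adjacent to all of $S$, then $B$ contains exactly $t(s)-d|B|-e$ lines. So removability can be tested in $O(n)$ time.

Deleting $S$ changes degrees and $t$ only on $B$. For $u\in B$, the value $t(u)$ drops by $|S|(|B|-1)$ plus the number of lines in $S$. These updates cost $O(n|S|)$. The total time is $O(n^\omega+n^2\log n)=O(n^\omega)$. ∎

The non-singleton components of $D$ are thus the rigid components of $G^*$, and $D$ is $G^*$ with its free components oriented by perfect numberings. We recover the free components by adapting the last-parent test of Chickering (1995). Fix a topological order of $D$.

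**Lemma 11.** *Let $y$ be in a free component, and let $x$ be its last parent in $D$. Then $y$ has a parent in $D$ within its own component of $G^*$ if and only if $x$ is in a free component and*

$$Pa_{G^*}(x)\subseteq Pa_D(y)\subseteq Pa_D(x)\cup\{x\}.$$

*In that case $Pa_{G^*}(y)=Pa_{G^*}(x)$. Otherwise, $Pa_{G^*}(y)=Pa_D(y)$.*

*Proof.* The common parents of a free component precede all its nodes. So if $y$ has a parent in $D$ within its component, then $x$ is in that component. The conditions then follow from Lemma 1(a) and perfection.

Suppose that the conditions hold but $y$ has no such parent. Then $x\to y$ is in $G^*$, and $Pa_{G^*}(y)=Pa_{G^*}(x)\cup K$ for a complete subset $K\ni x$ of the component of $x$. Orient that component starting with $K\setminus\{x\}$ followed by $x$. Orient the component of $y$ starting with $y$.

In the resulting member, $x$ and $y$ have no lines, and their parent sets differ only in $x$. Reversing $x\to y$ therefore changes no triplex. It creates no semidirected cycle either, because another descending route from $x$ to $y$ would pass through a parent of $x$. So some member contains $y\to x$, a contradiction. The formulas for $Pa_{G^*}(y)$ follow from Lemma 1(a). ∎

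**Theorem 2.** *Given any CG on $n$ nodes, its EG and all its strong edges can be computed deterministically in $O(n^\omega)$ time.*

*Proof.* Table 3 gives $D$, and hence the strong lines. Nodes in rigid components, and nodes without parents in $D$, have the same parents in $D$ and $G^*$. Applying Lemma 11 to the other nodes in topological order gives $G^*$ in $O(n^2)$ time. Lemmas 7 and 8 give the strong arrows. ∎

### 3.4 A LOWER BOUND

The reduction below follows the one for transitive reduction by Aho et al. (1972). Wienöbst et al. (2025) prove bounds of the same kind for moralization and latent projection.

**Theorem 3.** *If the strong arrows of an EG on $n$ nodes can be found in time $T(n)$, then two $m\times m$ Boolean matrices can be multiplied in time $T(4m+4)+O(m^2)$.*

*Proof.* Given matrices $X$ and $Y$, take nodes $a_i,b_i,c_i,d_i$ for $1\le i\le m$. Add $a_i\to b_j$ when $X_{ij}=1$, and $b_j\to c_k$ when $Y_{jk}=1$. Add $c_k\to d_k$ and $a_i\to d_k$ for all $i,k$. Finally, add two new nodes as parents of every $b_j$, and two others as parents of every $c_k$. Every arrow lies in a triplex, so the graph is its own EG.

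If $(XY)_{ik}=1$, then a route $a_i\to b_j\to c_k$ and the triplex $(a_i,d_k,c_k)$ make $a_i\to d_k$ strong by Q4. Otherwise, $\{a_i,d_k\}$ is mergeable and the arrow is weak. ∎

## 4 CAUSAL EFFECT BOUNDS

Peña (2018, Section 4) bounds the effect of a node $x$ by ranging over its *adjusting sets*. In a member $H$, this set consists of the neighbors of $x$, the parents of $x$, and the parents of those neighbors. His Theorem 3 gives a simple local description of the adjusting sets in the members with the fewest lines.

He asks for a similar result for the *minimally oriented* members. By his Lemma 2, these are the members whose sets of arrows are minimal under inclusion. No description that can be checked in polynomial time exists, unless P = NP.

**Theorem 4.** *Given an EG and a node $x$, it is NP-hard to decide whether the adjusting set of $x$ is empty in some minimally oriented member, even if $x$ has only two adjacent nodes. It is coNP-hard to decide whether a given edge is a line in every minimally oriented member.*

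*Proof.* Given a CNF formula with non-empty clauses, build a digraph $\Delta$ with a vertex $0$ and one vertex for each occurrence of a literal. Add all arcs from $0$ to the first clause, from each clause to the next, and from the last clause to $0$. Add arcs in both directions between complementary occurrences.

Some maximal acyclic vertex set omits $0$ exactly when there is an acyclic set $F$ such that $F\cup\{0\}$ is not acyclic. An acyclic set contains no complementary occurrences. So a cycle in $F\cup\{0\}$ selects consistent literals from all the clauses. Conversely, one true literal from each clause gives such an $F$. Hence, some maximal acyclic set omits $0$ if and only if the formula is satisfiable.

Now build a CG. For each vertex $i$, take arrows $a_i\to b_i$ and $a_i\to c_i$, and put $c_i$ on a chordless undirected cycle with three new nodes. For each arc from $i$ to $j$, add $c_i\to b_j$.

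The lines are strong. Each $a_i\to c_i$ forms a triplex with a strong line, so it is strong. Each $c_i\to b_j$ is then strong, because $(a_i,c_i,b_j)$ is a non-triplex. Every vertex of $\Delta$ has an incoming arc, so each $a_j\to b_j$ lies in a triplex and cannot be reversed. The graph is therefore its own EG.

Every member is obtained by turning $a_i\to b_i$ into a line for the vertices $i$ in some set $F$. This never changes a triplex, and it gives a CG exactly when $F$ is acyclic in $\Delta$. So the minimally oriented members correspond to the maximal acyclic sets. Finally, the adjusting set of $a_0$ is empty exactly when $0\notin F$, and $a_0-b_0$ is present exactly when $0\in F$. ∎

## 5 DISCUSSION

Five local rules and one route rule characterize the strong arrows of an AMP essential graph. The reason is Lemma 6: after orienting at most one component, any weak arrow can be made a line by merging all the nodes between two given ones. The same lemma reduces identification to a constant number of matrix products and transitive closures.

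Our time bounds are worst-case bounds in the number of nodes, and we report no experiments. The best running time for sparse graphs remains open. It would also be useful to find natural classes of essential graphs in which the adjusting sets of the minimally oriented members can be listed efficiently.
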